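# NO GAUSSIAN ASSUMPTION IN PCA-REGRESSION: EXACT RISK AND UNIVERSALITY IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact risk formulas for PCA followed by linear regression are known for linear responses and for features that behave like Gaussian vectors. We derive the risk, the parameter norm and the training error for a general joint law of features and response. The only distributional requirement is uniform integrability of the squared one-dimensional marginals. Coordinates may be dependent, norms need not concentrate, covariance spikes may have any size, and the response may be nonlinear and heteroscedastic. The formulas come with finite-sample error bounds, and in general they depend on more than second moments. For bounded covariances in the proportional regime, we give a necessary and sufficient condition for them to reduce to the Gaussian formulas. For isotropic features, the known Marčenko–Pastur risk formula holds for all responses exactly when the squared norm of the features concentrates.

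## 1 INTRODUCTION

A common way to learn from high-dimensional data is to compress the inputs and fit a linear head on the result. The simplest such model uses PCA as its encoder. Theorem 1 of *No Double Descent in PCA* (Anonymous) gives its limiting risk and parameter norm for isotropic Gaussian features. Later work allows other covariances, but keeps a linear response and features whose quadratic forms concentrate.

These assumptions exclude simple data generators. If the noise in the features depends on a cluster label or on a latent variable, different samples have different leverage. Second moments then no longer determine the risk, even for isotropic features. We find the formula that holds in this generality. The paper makes three contributions.

- For **general data**, we give deterministic formulas for the risk, parameter norm and training error, with **finite-sample guarantees** (Theorem 1). The constants depend neither on the dimension nor on the largest eigenvalue.
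- We prove a **sharp density bound** for the deterministic spectrum (Theorem 2). In the proportional regime, it makes the formulas accurate for all but a vanishing fraction of ranks, with no assumption on eigenvalue gaps or spectral edges.
- We characterize **Gaussian universality** (Theorem 3). This determines, under our tail condition, exactly when the isotropic formula of Anonymous is valid (Corollary 1).

## 2 RELATED WORK

**Exact risk of PCA-regression** Xu & Hsu (2019) treat known eigenvectors and Gedon et al. (2024) treat spiked covariances. The closest work is Green & Romanov (2025). They allow a general bounded covariance with a limiting spectrum and regular edges. They assume independent whitened coordinates with more than four moments, and a linear response with isotropic noise. Stark et al. (2026) show that a weak-convergence step in that argument needs further justification. They replace it for continuous filters, using Stark & Dörnemann (2026). Cheng (2026) gives dimension-free formulas for analytic filters under Hanson–Wright-type concentration and lists the discontinuous PCA filter as open. All these formulas depend on the features only through their covariance. We treat the discontinuous filter, including for laws where such formulas are false.

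**Risk bounds** Hucker & Wahl (2023) and Kim et al. (2026) give non-asymptotic bounds up to constant factors. Our aim is the value of the risk.

**Non-Gaussian data** Equation (4) below is the common form of the spectral equations for elliptical laws (El Karoui, 2009) and mixtures (Benaych-Georges & Couillet, 2016). Boedihardjo (2015) obtains spectral limits for vectors with bounded marginal fourth moments. Yaskov (2016) studies necessary and sufficient conditions for the Marčenko–Pastur theorem, and our necessity proof adapts his convexity argument. Pesce et al. (2023) and Yaakoubi et al. (2026) study failures of universality in convex empirical risk minimization.

**Techniques** We use leave-one-out resolvents (Silverstein & Bai, 1995) and a truncated lower bound on sample covariances (Koltchinskii & Mendelson, 2015). Stability through imaginary parts follows Helton et al. (2007) and Ajanki et al. (2019). Contour representations of filters are classical and are also used by Cheng (2026). Enlarging the dimension while keeping the deterministic equivalent fixed is an idea from free probability; see Bandeira et al. (2023).

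## 3 PROBLEM FORMULATION

**Data generator** The samples $(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)\in\mathbb R^m\times\mathbb R$. We assume finite second moments, write $C=\mathbb E[xx^\top]$ and normalize $\mathbb Ey^2\le1$. No centering is needed. Tails are measured by

$$h(u)=\sup_L\mathbb E(L^2-u)_+,\qquad L\in\{y\}\cup\{v^\top x:\ v^\top Cv\le1\}.\tag1$$

Our error parameter is

$$\varepsilon=\Psi(\Psi(n^{-1/2})),\qquad \Psi(s)=\inf_{u\ge1}\{u^2s+2h(u)\}.\tag2$$

A sequence of laws is *uniformly integrable* if $\sup_nh(u)\to0$ as $u\to\infty$. In that case $\varepsilon\to0$. If $\mathbb E|L|^\nu$ is uniformly bounded for some $\nu>2$, then $h(u)=O(u^{1-\nu/2})$ and $\varepsilon$ decays like a power of $n$.

Fix $t_0\ge8$ with $h(t_0)\le1/8$. The spectral scale of the problem is

$$\lambda_*=\inf\{\lambda>0:\ \operatorname{Tr}C(C+\lambda I)^{-1}\le n/(32t_0)^2\}.\tag3$$

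If $m/n$ and $t_0$ are bounded, and all but $o(n)$ eigenvalues of $C$ are bounded, then $\lambda_*=O(1)$.

**Model** Let $X$ have rows $x_i^\top$ and let $\mathbf y=(y_i)_{i\le n}$. Let $\hat s_1\ge\hat s_2\ge\dots$ be the eigenvalues of $S=X^\top X/n$, and let $\hat V$ hold the first $k$ eigenvectors. The *rank-$k$ model* has parameter $\hat\theta=(X\hat V)^+\mathbf y$. The *threshold-$\tau$ model* uses $k=\hat k(\tau)=\#\{j:\hat s_j>\tau\}$. With an independent test pair, the risk and training error are

$$R=\mathbb E_{(x,y)}(y-x^\top\hat V\hat\theta)^2,\qquad R_{\rm tr}=\|\mathbf y-X\hat V\hat\theta\|^2/n.$$

We measure errors by $\|Z\|_0=\mathbb E\min(1,|Z|)$, which metrizes convergence in probability.

## 4 ANALYZING THE GENERAL CASE

### 4.1 THEORETICAL ANALYSIS

**Self-consistent weights** For $\operatorname{Im}z>0$, let $\mathcal K_z$ be the cone of complex symmetric matrices with $\operatorname{Im}Q\succeq0$ and $\operatorname{Im}(zQ)\succeq0$. Objects in the lower half-plane are defined by conjugation.

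**Lemma 1.** *For nonreal $z$, exactly one $Q_z\in\mathcal K_z$ satisfies*

$$Q_z=\big(\mathbb E[w_zxx^\top]-zI\big)^{-1},\qquad w_z=\frac1{1+x^\top Q_zx/n}.\tag4$$

*For nonreal $z,\zeta$, exactly one matrix $M_{z,\zeta}$ satisfies*

$$M=Q_z\Big(C+\mathbb E\Big[w_zw_\zeta\frac{x^\top Mx}{n}xx^\top\Big]\Big)Q_\zeta.\tag5$$

*Put $b_z=Q_z\mathbb E[w_zxy]$ and $r_z=y-x^\top b_z$. There are positive measures $\rho,\mu$ on $[0,\infty)$, of masses $\mathbb Ey^2$ and $1$, with*

$$\int\frac{d\rho(s)}{s-z}=-\frac{\mathbb E[w_zyr_z]}z,\qquad\int\frac{d\mu(s)}{s-z}=-\frac{\mathbb Ew_z}z.\tag6$$

The proof is in Appendix B. The vector $b_z$ is a population ridge estimator in which each sample is reweighted according to its leverage. The measure $\mu$ describes the spectrum of $XX^\top/n$, and $\rho$ describes how the response is spread over that spectrum.

**Risk and parameter norm** Define

$$\mathcal R(z,\zeta)=\mathbb E\Big[r_zr_\zeta\Big(1+w_zw_\zeta\frac{x^\top M_{z,\zeta}x}n\Big)\Big].\tag7$$

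Let $\mathcal R_\eta(\tau)$ be the average of (7) over independent $z,\zeta$, each uniform on the arcs $\{\tau e^{i\vartheta}:\eta\le|\vartheta|\le\pi-\eta\}$. Set

$$\mathcal R(\tau)=\lim_{\eta\downarrow0}\mathcal R_\eta(\tau),\qquad\mathcal N(\tau)=\int_{(\tau,\infty)}\frac{d\rho(s)}s.\tag8$$

We prove that the limit exists whenever $\rho(\{\tau\})=0$. At atoms of $\rho$, read it as an upper limit.

To pass from ranks to thresholds, put $\tau_j=\inf\{\tau>0:n\mu((\tau,\infty))\le j\}$ for real $j>0$, and $\tau_j=\infty$ for $j\le0$.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\delta=\varepsilon^c$ and $a\in(0,1]$. There is a constant $K$, depending only on $t_0$ and $a$, such that:*

*(i) If $\tau>0$ and $\tau\ge a\lambda_*$, the threshold-$\tau$ model satisfies*

$$\|R-\mathcal R(\tau)\|_0+\big\|\tau(\|\hat\theta\|^2-\mathcal N(\tau))\big\|_0+\|R_{\rm tr}-\rho([0,\tau])\|_0\le K\big(\rho(J(\tau,\delta))^{1/2}+\delta\big),\tag9$$

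*where $J(\tau,\delta)=[(1-\delta)\tau,(1+\delta)\tau]$.*

*(ii) If $k\ge1$, $\tau_{k+\delta n}>0$ and $\tau_{k+\delta n}\ge a\lambda_*$, the rank-$k$ model satisfies*

$$\|R-\mathcal R(\tau_k)\|_0+\big\|\tau_{k+\delta n}(\|\hat\theta\|^2-\mathcal N(\tau_k))\big\|_0\le K\big(\rho(J_k)^{1/2}+\delta\big),\tag{10}$$

*where $J_k=[(1-\delta)\tau_{k+\delta n},(1+\delta)\tau_{k-\delta n}]$.*

The proof is in Appendices C and D. It writes PCA-regression as an average of complex ridge estimators over the circle $|z|=\tau$. Instead of concentrating a quadratic form over the choice of $x$, it fixes $x$ and concentrates over the other samples. This is why one-dimensional marginals suffice.

The $\rho$-term is the energy of the response near the cutoff. Section 4.2 shows that it cannot be removed. The next result shows that it is rarely large.

**Theorem 2.** *For every law, $\mu$ has on $(0,\infty)$ a density bounded by $\sqrt{m/n}/(\pi s)$. Consequently, at most $K_0(1+\sqrt{m/n})\sqrt\delta\,n$ ranks $k\le n$ have $\rho(J_k)>\sqrt\delta$, where $K_0$ is absolute.*

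The proof is in Appendix E. For all other ranks covered by Theorem 1, the error in (10) is $O(\delta^{1/4})$. The density bound is attained in the Marčenko–Pastur case at $s=1+m/n$.

### 4.2 EXAMPLES

**Latent variable data** Let $x=B\phi(\xi)+\Sigma(\xi)^{1/2}e$. Here $\xi$ has a fixed law, $\phi(\xi)\in\mathbb R^d$ has four moments, and $e$ is an independent standard Gaussian vector. Assume the eigenvalues of $\Sigma(\xi)$ lie between two positive constants, and that $y$ has a bounded fourth moment.

All standardized marginals then have bounded fourth moments, and $\lambda_*=O(m/n)$ for large $n$, whatever the size of $B$. Theorem 1 therefore covers the latent generator of Anonymous, whose spikes grow with $m$. It also covers nonlinear versions and mixtures with unequal covariances.

**Isotropic clusters** Let $g$ be standard Gaussian. With equal probabilities, take $x=\sqrt2(g_1,0,\dots,0)$ or $x=\sqrt2(0,g_2,\dots,g_m)$, and let $y$ be the first coordinate. Then $C=I$ and marginal fourth moments are at most $6$.

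The matrix $S$ is block diagonal, so $R=\mathbf 1\{S_{11}\le\tau\}$. The risk tends to $0$ for $\tau<1$ and to $1$ for $\tau>1$. In contrast, Gaussian features with the same second moments give the Marčenko–Pastur distribution function at $\tau$. At $\tau=1$ the risk is asymptotically a fair coin, so no deterministic formula can hold at every cutoff.

**Sparse features** Let $m=n$, let $x=\pm\sqrt m\,e_j$ with $j$ uniform, and let $y$ be the first coordinate. Then $C=I$ and $\|x\|^2=m$. At $\tau=1/2$ the risk is the indicator that $j=1$ is never sampled, an event whose probability tends to $1/e$. Some tail condition is therefore needed even when the norm is constant.

## 5 RECOVERING THE GAUSSIAN CASE

Consider a uniformly integrable sequence of laws with $m/n\to\gamma\in(0,\infty)$ and $\sup_n\|C\|<\infty$. A superscript $G$ refers to the centered Gaussian law with the same second moments as $(x,y)$. Call $\tau>0$ *regular* if $\lim_{\delta\downarrow0}\limsup_n\rho^G(J(\tau,\delta))=0$. The relevant condition is

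$$\frac{x^\top C^jx-\operatorname{Tr}C^{j+1}}n\to0\quad\text{in probability, for every integer }j\ge0.\tag{11}$$

**Theorem 3.** *(i) If (11) holds, then for every response and every regular $\tau$, the threshold model satisfies*

$$R-\mathcal R^G(\tau)\to0,\qquad\|\hat\theta\|^2-\mathcal N^G(\tau)\to0,\qquad R_{\rm tr}-\rho^G([0,\tau])\to0$$

*in probability.*

*(ii) If $y\sim\mathcal N(0,1)$ is independent of $x$, every $\tau>0$ is regular. If the first two limits hold for this response at every $\tau>0$, then (11) holds.*

Thus only quadratic forms in powers of $C$ need to concentrate. For isotropic features a single form remains. Let $F_\gamma$ be the Marčenko–Pastur law.

**Corollary 1.** *Let $C=I$, $\beta=\mathbb E[xy]$ and $\sigma^2=\mathbb Ey^2-\|\beta\|^2$. Let $k/m\to\alpha\in[0,\min(1,1/\gamma))$, and let $\bar s$ in the support of $F_\gamma$ satisfy $F_\gamma((\bar s,\infty))=\alpha$. If $\|x\|^2/m\to1$ in probability, the rank-$k$ model satisfies*

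$$\begin{aligned}R&=\sigma^2+(1-\alpha)\|\beta\|^2+\sigma^2\gamma\int_{\bar s}^\infty\frac{dF_\gamma(s)}s+o_P(1),\\ \|\hat\theta\|^2&=\alpha\|\beta\|^2+\sigma^2\gamma\int_{\bar s}^\infty\frac{dF_\gamma(s)}s+o_P(1).\end{aligned}\tag{12}$$

*Conversely, if (12) holds for every such $\alpha$ when $y\sim\mathcal N(0,1)$ is independent of $x$, then $\|x\|^2/m\to1$ in probability.*

The proofs are in Appendix F. Equations (12) are the formulas in Theorem 1 of Anonymous, with constant rank corresponding to $\alpha=0$.

## 6 CONCLUSION

**Limitations** The exponent $c$ is small and we have not optimized it. Errors are additive on the scale of $\mathbb Ey^2$, so they do not resolve very small excess risks. Cutoffs far below $\lambda_*$, and hence the interpolation limit, are not covered. Our limits hold in probability, whereas Anonymous and Green & Romanov (2025) state almost sure limits in their narrower settings. We do not treat pre-training.

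**General data** The risk of PCA-regression is governed by a leverage-weighted population problem. Gaussian formulas describe the case of asymptotically constant weights. Outside that case, two data sets with equal second moments can have very different risk curves.

## REFERENCES

O. Ajanki, L. Erdős, and T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Relat. Fields*, 2019.

Anonymous. No double descent in PCA: Training and pre-training in high dimensions. Manuscript under double-blind review.

A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.*, 2016.

M. Boedihardjo. Limit distributions of sample covariance matrices are compound free Poisson. arXiv:1511.00049, 2015.

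C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

N. El Karoui. Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.*, 2009.

D. Gedon, A. Ribeiro, and T. Schön. No double descent in principal component regression: A high-dimensional analysis. *ICML*, 2024.

A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. *Ann. Statist.*, 2025. arXiv:2405.11676.

J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.

L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. 2023. arXiv:2212.04959.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

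V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

L. Pesce, F. Krzakala, B. Loureiro, and L. Stephan. Are Gaussian data all you need? arXiv:2302.08923, 2023.

J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

T. Stark, G. Köstenberger, and N. Dörnemann. Beyond weak convergence of signed spectral measures. arXiv:2611.14836, 2026.

J. Xu and D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.

C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

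P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.*, 2016.

# APPENDIX

## A PRELIMINARIES

**Normalization** Dividing $x$ by $\sqrt\lambda$ divides $\tau$, $z$ and $\lambda_*$ by $\lambda$ and leaves all statements unchanged. Put $t=t_0^2$. Choosing a positive $\lambda\ge\lambda_*$, we may assume

$$h(t)\le\tfrac14,\qquad\operatorname{Tr}C(C+I)^{-1}\le\frac n{1024t}.\tag{13}$$

Up to the end of D.1, the number $t_0$ enters only through (13).

Fix $a\in(0,1]$ and $\eta\in(0,1/4]$, and let $\mathcal D=\{z:|\operatorname{Im}z|\ge a\eta/2,\ |z|\le2\}$. In Appendices A–D, $U\lesssim V$ and $U=O(V)$ mean $|U|\le K\eta^{-p}V$, with $K=K(t,a)$ and $p$ absolute. Matrices carry the operator norm.

Put $\varepsilon_0=\Psi(n^{-1/2})$. Then $n^{-1/2}\le\varepsilon_0\le\varepsilon$, and $\Psi(Ks)\le K\Psi(s)$ for $K\ge1$.

**Coordinates** In the rest of this appendix, in B.1 and in C, we replace $x$ by $(C+I)^{-1/2}x$. The matrix $zI$ becomes $zD$, where $D=(C+I)^{-1}\succ0$. The new second-moment matrix, again called $C$, satisfies

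$$C+D=I,\qquad\operatorname{Tr}C\le n/(1024t).$$

The quantities $h$, $w_z$, $r_z$ and $x^\top Mx$ are unchanged.

**Tail calculus** Let $\mathcal U$ be the convex set of nonnegative random variables $V$ with $\mathbb E(V-u^2)_+\le2h(u)$ for all $u\ge1$. Its members have mean at most $3$. Put $Y=\|\mathbf y\|^2/n$ and $Y_i=Y-y_i^2/n$.

Let $L=v^\top x_i$, where $v$ is real, $\|v\|\le1$, and $v$ depends only on the other samples. Then $1,y_i^2,Y,Y_i,L^2$ and $Y_iL^2$ belong to $\mathcal U$. For the last one, use independence and

$$Y_iL^2\le u^2+(Y_i-u)_+L^2+Y_i(L^2-u)_+.\tag{14}$$

By the definition of $\Psi$,

$$\mathbb E[eV]\le\Psi(\mathbb Ee)\qquad\text{for }0\le e\le1,\ V\in\mathcal U.\tag{15}$$

Suppose $F$ is an integrable function of the sample, $F_i$ does not depend on sample $i$, and $n|F-F_i|\le V_i\in\mathcal U$. Then

$$\mathbb E|F-\mathbb EF|\le2\varepsilon_0.\tag{16}$$

To see this, write $F-\mathbb EF=\sum_i(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$, where $\mathbb E_i$ conditions on the first $i$ samples. Split $F-F_i$ into a part bounded by $u^2/n$ and a part bounded by $(V_i-u^2)_+/n$. The first martingale has $L^2$ norm at most $u^2/\sqrt n$. The second has $L^1$ norm at most $4h(u)$. Now optimize over $u$.

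**Lower bound on the sample covariance** Let

$$\Theta=\inf_{\|v\|=1}\Big\{\frac1n\sum_i\min((v^\top x_i)^2,t)+v^\top Dv\Big\},$$

so that $S+D\succeq\Theta I$. For each $v$, the expression in braces has mean at least $1-h(t)\ge3/4$. The function $\min(s^2,t)$ is $2\sqrt t$-Lipschitz and vanishes at $0$. Symmetrization and the contraction inequality therefore give

$$\mathbb E\Theta\ge\tfrac34-4\sqrt{t\operatorname{Tr}C/n}\ge\tfrac58.$$

One sample changes $\Theta$ by at most $t/n$, so the bounded differences inequality gives

$$P(\Theta<1/2)\le e^{-n/(32t^2)}.\tag{17}$$

## B PROOFS FOR THE SELF-CONSISTENT EQUATIONS

### B.1 EXISTENCE AND STABILITY

For $Q\in\mathcal K_z$, write $q=x^\top Qx/n$, $w=(1+q)^{-1}$, $W=\mathbb E[wxx^\top]$ and $\Phi(Q)=(W-zD)^{-1}$. We prove the first two claims of Lemma 1 together with the following estimates.

**Lemma 2.** *The map $z\mapsto Q_z$ is analytic. For $z,\zeta\in\mathcal D$:*

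1. *$\|Q_z\|\lesssim1$ and $|w_z|(1+\|x\|^2/n)\lesssim1$.*
2. *The map $\mathcal T(H)=Q_z\mathbb E[w_zw_\zeta(x^\top Hx/n)xx^\top]Q_\zeta$ satisfies $\|\mathcal T^j\|\lesssim(1-\theta)^j$ for all $j$, with $\theta\gtrsim1$.*
3. *If $Q\in\mathcal K_z$ and $\|Q\|\lesssim1$, then $\|\Phi(Q)\|\lesssim1$ and $\|Q-Q_z\|\lesssim\|Q-\Phi(Q)\|$.*

*Proof.* Take $\operatorname{Im}z>0$. Put $\omega=\sqrt{z/|z|}$, $\kappa=\operatorname{Im}\omega>0$ and $A=\operatorname{Im}(\omega Q)$. On $\mathcal D$ we have $\kappa\gtrsim1$.

**Basic bounds** For every real vector $x$, the number $q$ lies in the sector $0\le\arg q\le\pi-\arg z$. Hence

$$\frac{x^\top Ax}n\ge\kappa|q|,\qquad|1+q|\ge\operatorname{Im}(\omega(1+q))=\kappa+\frac{x^\top Ax}n.\tag{18}$$

Taking imaginary parts gives $\operatorname{Im}(\omega\Phi)=\Phi B\Phi^*$, where

$$B=-\operatorname{Im}(\bar\omega(W-zD))=\mathbb E\Big[|w|^2\frac{x^\top Ax}nxx^\top\Big]+\kappa\big(\mathbb E[|w|^2xx^\top]+|z|D\big).\tag{19}$$

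The event $\|x\|^2>n/256$ has probability at most $1/(4t)$. For a unit vector $v$, it contributes at most $1/4+h(t)\le1/2$ to $\mathbb E(v^\top x)^2$. Outside it, $|w|\ge(1+\|Q\|/256)^{-1}$. Therefore

$$\mathbb E[|w|^jxx^\top]+D\succeq\tfrac12(1+\|Q\|/256)^{-j}I,\qquad j=1,2.\tag{20}$$

By (18), $B\succeq\kappa(\mathbb E[|w|xx^\top]+|z|D)$. It follows that

$$\|\Phi(Q)\|\le\frac1{\lambda_{\min}(B)}\le\frac{2(1+\|Q\|/256)}{\kappa\min(1,|z|)}.\tag{21}$$

**Existence** Since $\operatorname{Im}w\le0$ and $\operatorname{Im}(w/z)\le0$, the map $\Phi$ sends $\mathcal K_z$ into itself, with $\|\Phi\|\le\|D^{-1}\|/\operatorname{Im}z$. It is continuous because $|w|\le1/\kappa$. Brouwer's theorem gives a fixed point.

**Contraction** Call $Q$ *$\theta$-good* if $A\succ0$ and

$$A-\Phi\,\mathbb E\Big[|w|^2\frac{x^\top Ax}nxx^\top\Big]\Phi^*\succeq\theta A.\tag{22}$$

By (19), the left side equals

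$$\kappa\Phi\big(\mathbb E[|w|^2xx^\top]+|z|D\big)\Phi^*+\operatorname{Im}(\omega(Q-\Phi)).\tag{23}$$

Thus every fixed point is $\theta$-good for some $\theta>0$. Conjugation preserves (22) with the same $A$, which covers the lower half-plane.

Take two $\theta$-good matrices $Q_1,Q_2$, possibly at different spectral parameters. Define

$$\mathcal T_{12}(H)=\Phi_1\mathbb E\Big[w_1w_2\frac{x^\top Hx}nxx^\top\Big]\Phi_2,\qquad\|H\|_*=\|A_1^{-1/2}HA_2^{-1/2}\|.$$

We have $|x^\top Hx|\le\|H\|_*(x^\top A_1x)^{1/2}(x^\top A_2x)^{1/2}$. Cauchy–Schwarz and (22) then give

$$|u^\top\mathcal T_{12}(H)v|\le(1-\theta)\|H\|_*(u^*A_1u)^{1/2}(v^*A_2v)^{1/2}.$$

So $\mathcal T_{12}$ contracts $\|\cdot\|_*$ by the factor $1-\theta$. At a common $z$,

$$\Phi(Q_1)-\Phi(Q_2)=\mathcal T_{12}(Q_1-Q_2).\tag{24}$$

This proves uniqueness in (4). Equation (5) reads $(1-\mathcal T)M=Q_zCQ_\zeta$, so it also has a unique solution.

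Local boundedness and uniqueness make $Q_z$ continuous. Near a fixed point, $A\succ0$ makes $|w|(1+\|x\|^2)$ bounded. Hence $\Phi$ is holomorphic in $(z,Q)$ there, and its $Q$-derivative is a contraction. The implicit function theorem gives analyticity.

**Uniform estimates** At $z=i$, (21) gives $\|Q_i\|\le2\sqrt2(1+\|Q_i\|/256)$, so $\|Q_i\|\le3$. For real $v\ne0$, the function $\operatorname{Im}(\sqrt z\,v^\top Q_zv)$ is positive and harmonic in the upper half-plane. By Harnack's inequality, it is at most $(1+|z|)^2/\operatorname{Im}z$ times its value at $i$. With (18), this gives $\|Q_z\|\lesssim1$ on $\mathcal D$.

Now let $Q\in\mathcal K_z$ satisfy $\|Q\|\lesssim1$. By (20) and $\|\Phi^{-1}\|\lesssim1$, the first term of (23) is at least $2\theta_0I$ for some $\theta_0\gtrsim1$. If $\|Q-\Phi(Q)\|\le\theta_0$, then $A\succeq\theta_0I$ and $Q$ is $\theta$-good with $\theta\gtrsim1$.

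For $Q=Q_z$, this and (18) prove claim 1. They also prove claim 2, since $\|\cdot\|_*$ and $\|\cdot\|$ are now equivalent up to factors $\lesssim1$. Claim 3 follows from (21) and (24) when $\|Q-\Phi(Q)\|\le\theta_0$. Otherwise it follows from (21) and $\|Q-Q_z\|\lesssim1$. □

### B.2 THE MEASURES

We finish the proof of Lemma 1 in the original coordinates. The definition of $b=b_z$ gives $\mathbb E[wrx]=-zb$. Substituting $y=\bar r+x^\top\bar b$ yields

$$\psi_z:=\mathbb E[wyr]=\mathbb E[w|r|^2]-z\|b\|^2.$$

Let $\varphi(z)=-\psi_z/z$. Since $\operatorname{Im}w\le0$ and $\operatorname{Im}(w/z)\le0$, both $\varphi$ and $z\varphi$ are analytic with nonnegative imaginary part in the upper half-plane.

As $z\to i\infty$ along the imaginary axis, $Q_z\to0$, $b\to0$ and $w\to1$ boundedly. Hence $\psi_z\to\mathbb Ey^2$. By Nevanlinna's representation, $\varphi$ is the Stieltjes transform of a positive measure $\rho$ of that mass. Stieltjes inversion for $z\varphi$ shows that $s\,d\rho(s)$ is nonnegative, so $\rho$ lives on $[0,\infty)$.

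If $y$ is replaced by an independent random sign, then $b=0$ and $\psi_z=\mathbb Ew_z$. The resulting measure is $\mu$. □

## C PROOFS FOR COMPLEX RIDGE REGRESSION

Theorem 1 is trivial for bounded $n$, so assume that $n$ exceeds a large constant depending on $t$. Define

$$G_z=(S-zD)^{-1},\qquad\hat\beta_z=G_zX^\top\mathbf y/n,\qquad\hat\psi_z=\mathbf y^\top(\mathbf y-X\hat\beta_z)/n,$$

$$\hat R(z,\zeta)=\mathbb E_{(x,y)}[(y-x^\top\hat\beta_z)(y-x^\top\hat\beta_\zeta)],\qquad\chi=\min(1,(4\Theta-1)_+).$$

**Lemma 3.** *For $z,\zeta\in\mathcal D$,*

$$\mathbb E[\chi|\hat R(z,\zeta)-\mathcal R(z,\zeta)|]+\mathbb E[\chi|\hat\psi_z-\psi_z|]\lesssim\varepsilon.$$

*Proof.* We drop $z$ from the notation and mark quantities at $\zeta$ by a prime. A subscript $i$ on $G,\hat\beta,\hat\psi,\Theta$ or $\chi$ means that sample $i$ is omitted and the factor $1/n$ is kept.

**Leave-one-out identities** Put $\hat w_i=(1+x_i^\top G_ix_i/n)^{-1}$ and $\hat r_i=y_i-x_i^\top\hat\beta_i$. The Sherman–Morrison formula gives

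$$\begin{gathered}Gx_i=\hat w_iG_ix_i,\qquad G-G_i=-Gx_ix_i^\top G_i/n,\qquad\hat\beta-\hat\beta_i=\hat r_iGx_i/n,\\ y_i-x_i^\top\hat\beta=\hat w_i\hat r_i,\qquad\hat\psi-\hat\psi_i=\hat w_i\hat r_i^2/n.\end{gathered}\tag{25}$$

Since $G_i\in\mathcal K_z$, we have $|\hat w_i|\lesssim1$. Also $0\le\chi-\chi_i\le4t/n$, and $\Theta,\Theta_i\ge1/8$ on $\{\chi>0\}$. Simultaneous diagonalization of $S$ and $D$ gives

$$\|(S+D)^{1/2}G(S+D)^{1/2}\|\le\sup_{s\ge0}\frac{s+1}{|s-z|}\lesssim1.$$

Consequently, on $\{\chi>0\}$,

$$\|G\|+\|G_i\|+\|Gx_i\|/\sqrt n\lesssim1,\qquad\|\hat\beta_i\|^2\lesssim Y_i.\tag{26}$$

**Concentration** Call $Z$ *tame* if $|Z|\mathbf 1\{\chi>0\}\lesssim V$ for some $V\in\mathcal U$. A *test vector* is $u$, $Gu$ or $\hat\beta-b$, at either spectral parameter, where $u$ is deterministic and $\|u\|\lesssim1$. By (25), each test vector has the form

$$v=v_i+\ell_iGx_i/n,\qquad\ell_i\in\{0,\,-x_i^\top G_iu,\,\hat r_i\}.$$

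Here $v_i$ does not depend on sample $i$, $\|v_i\|^2\lesssim1+Y_i$ on $\{\chi>0\}$, and $|\ell_i|^2$ is tame.

Let $F=v^\top Av'$, where $v,v'$ are test vectors and $A\in\{I,C\}$. Put $F_i=v_i^\top Av_i'$. Then

$$n(F-F_i)=\hat w_i\ell_ix_i^\top G_iAv_i'+\hat w_i'\ell_i'x_i^\top G_i'Av_i+\ell_i\ell_i'(Gx_i)^\top AG'x_i/n.$$

This is tame by (26) and $2|uv|\le|u|^2+|v|^2$. The variable $F_i$ is also tame. Both statements hold for $F=\hat\psi$ as well. Thus (16) applies, up to a factor $\lesssim1$, to $\chi F$ and $\chi_iF_i$.

Define $\mathbb E_\circ Z=\mathbb E[\chi_1Z]/\mathbb E\chi_1$. Under $\mathbb E_\circ$, sample 1 keeps its law and remains independent of the others. By (17), $1-\mathbb E\chi_1\lesssim1/n$. The concentration of $\chi F$ therefore gives

$$\mathbb E_\circ|F-F_1|\lesssim\frac1n,\qquad\mathbb E_\circ|F_1-\mathbb E_\circ F_1|+\mathbb E[\chi|F-\mathbb E_\circ F|]\lesssim\varepsilon_0.\tag{27}$$

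Suppose $Z_1,\dots,Z_n$ are tame and are permuted when the samples are permuted. Since $\chi$ is symmetric and $\chi-\chi_1\le4t/n$,

$$\mathbb E_\circ\frac1n\sum_iZ_i=\mathbb E_\circ Z_1+O(1/n).\tag{28}$$

Call $e$ *negligible* if $|e|\lesssim1$ on $\{\chi_1>0\}$ and $\mathbb E_\circ|eZ|\lesssim\varepsilon$ for every tame $Z$. Sums and bounded multiples of negligible variables are negligible. By (15), a bounded $e$ is negligible if $\mathbb E_\circ|e|\lesssim\varepsilon_0$ or if $|e|\lesssim\varepsilon$.

From now on, $(x,y)$ denotes sample 1, and $\hat w=\hat w_1$, $\hat r=\hat r_1$.

**Step 1: one resolvent** Let $\bar G=\mathbb E_\circ G_1\in\mathcal K_z$ and $\bar w=(1+x^\top\bar Gx/n)^{-1}$. Condition on $x$ and apply (27) with $u=x/\|x\|$. This gives

$$\mathbb E_\circ|x^\top(G_1-\bar G)x|/n\lesssim\varepsilon_0\operatorname{Tr}C/n\lesssim\varepsilon_0.$$

Hence $\hat w-\bar w$ is negligible. Test the identity

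$$I+zDG=SG=\frac1n\sum_i\hat w_ix_ix_i^\top G_i$$

against two unit vectors. By (27) and (28), $I+zD\bar G=\mathbb E[\bar wxx^\top]\bar G+O(\varepsilon)$. Thus $\bar G=\Phi(\bar G)+O(\varepsilon)$, and Lemma 2 gives $\|\bar G-Q\|\lesssim\varepsilon$.

Since $|w|\|x\|^2/n\lesssim1$, it follows that

$$e:=w/\hat w-1=w\,x^\top(G_1-Q)x/n$$

is negligible. So is $\hat w-w=-\hat we$.

**Step 2: two resolvents** Put $H=GCG'$, $H_i=G_iCG_i'$ and $\bar H=\mathbb E_\circ H_1$. Define

$$\hat g_i=\hat w_i\hat w_i'\frac{x_i^\top H_ix_i}n,\qquad\bar g=ww'\frac{x^\top\bar Hx}n,\qquad g=ww'\frac{x^\top Mx}n.$$

These are $O(1)$ on $\{\chi>0\}$, by (26) and Lemma 2. We have

$$(1+e)(1+e')\hat g_1-\bar g=ww'x^\top(H_1-\bar H)x/n.$$

The right side is negligible, again by conditioning on $x$ in (27). Hence $\hat g_1-\bar g$ is negligible. By (25),

$$CG'+zDH=SH=\frac1n\sum_i\big(\hat w_ix_ix_i^\top H_i-\hat g_ix_ix_i^\top G_i'\big).$$

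Taking $\mathbb E_\circ$ as in Step 1 yields

$$(W-zD)\bar H=(C+\mathbb E[\bar gxx^\top])Q'+O(\varepsilon).$$

Therefore $(1-\mathcal T)\bar H=QCQ'+O(\varepsilon)$, and $\|\bar H-M\|\lesssim\varepsilon$. We conclude that $\hat g_1-g$ is negligible.

**Step 3: the response** Put $d=\hat\beta-b$, $r_i=y_i-x_i^\top b$ and $v_0=\mathbb E[wrx]=-zDb$. The normal equations give $d=G(n^{-1}\sum_ir_ix_i-v_0)$. For a test vector $v'=v_1'+\ell_1'G'x/n$ and $A\in\{I,C\}$, (27) and (28) give

$$\mathbb E_\circ[d^\top Av']=\mathbb E_\circ[(\hat wrx-v_0)^\top G_1Av_1']+\mathbb E_\circ[r\ell_1'(Gx)^\top AG'x/n]+O(1/n).$$

Replacing $\hat w$ by $w$ in the first term costs $O(\varepsilon)$. That term then vanishes by independence.

Taking $v'$ deterministic and $A=I$ shows that $\|\mathbb E_\circ d\|\lesssim\varepsilon$. By (27), the same holds for $d_1=\hat\beta_1-b$.

Now take $v'=d'$ and $A=C$. Then $\ell_1'=r'-x^\top d_1'$, so

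$$\mathbb E_\circ[d^\top Cd']=\mathbb E_\circ[\hat g_1r(r'-x^\top d_1')]+O(\varepsilon)=\mathbb E[grr']+O(\varepsilon).$$

The last equality uses Step 2, independence and $\|\mathbb E_\circ d_1'\|\lesssim\varepsilon$.

**Conclusion** Expanding the risk gives

$$\hat R(z,\zeta)=\mathbb E[rr']-d^\top\mathbb E[r'x]-d'^\top\mathbb E[rx]+d^\top Cd'.$$

Hence $\mathbb E_\circ\hat R=\mathcal R(z,\zeta)+O(\varepsilon)$. Similarly, $\hat\psi=n^{-1}\sum_i\hat w_iy_i\hat r_i$ gives

$$\mathbb E_\circ\hat\psi=\mathbb E[wyr]-\mathbb E[wyx]^\top\mathbb E_\circ d_1+O(\varepsilon)=\psi+O(\varepsilon).$$

The last bound in (27) completes the proof. □

## D PROOF OF THEOREM 1

We return to the original coordinates.

### D.1 SMOOTHING THE CUTOFF

Rescale with $\lambda=\tau/a$, so that $\tau=a$ and (13) holds. Let $\hat\rho$ be the spectral measure of $\mathbf y/\sqrt n$ with respect to $XX^\top/n$. Its mass is $Y$. With $f(s)=\mathbf 1\{s>\tau\}/s$ and $f(0)=0$,

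$$\hat V\hat\theta=f(S)\frac{X^\top\mathbf y}n,\quad\|\hat\theta\|^2=\int f\,d\hat\rho,\quad R_{\rm tr}=\int(1-sf)\,d\hat\rho,\quad\hat\psi_z=-z\int\frac{d\hat\rho}{s-z}.$$

Let $f_\eta(s)$ be the average of $(s-z)^{-1}$ over the arcs that define $\mathcal R_\eta(\tau)$. Put $J=J(\tau,\sqrt\eta)$ and $J'=J(\tau,\eta^{1/4})$. We claim that

$$(s+\tau)|f(s)-f_\eta(s)|\le8(\mathbf 1_J(s)+\sqrt\eta),\qquad s\ge0.\tag{29}$$

For $s\ne\tau$, the average over the full circle equals $f(s)$. Removing a fraction $2\eta/\pi$ of the circle changes it by at most $2\eta/|s-\tau|$. Outside $J$ we have $(s+\tau)/|s-\tau|\le3/\sqrt\eta$, which proves (29) there.

On $J$, use

$$\operatorname{Re}\frac s{s-z}=\frac12+\frac{s^2-\tau^2}{2|s-z|^2}.$$

The Poisson kernel has mean one, so $|sf_\eta(s)|\le3/2$. Together with $(s+\tau)/s\le3$, this proves (29) on $J$.

Next let $P(s)=\eta\tau^2/((s-\tau)^2+\eta\tau^2)$. Then $\mathbf 1_J\le2P\le2(\mathbf 1_{J'}+\sqrt\eta)$. Moreover, $P(s)=\sqrt\eta\,\tau\operatorname{Im}(s-z)^{-1}$ at $z=\tau(1+i\sqrt\eta)\in\mathcal D$. Lemma 3 therefore gives

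$$\mathbb E[\chi\hat\rho(J)]\le2\rho(J')+2\sqrt\eta+K\eta^{-p}\varepsilon.\tag{30}$$

On $\{\Theta\ge1/2\}$ we have $C\preceq2(S+I)$. Write $\|v\|_C^2=v^\top Cv$. For any real filter $g$, it follows that

$$\|g(S)X^\top\mathbf y/n\|_C^2\le2\int s(s+1)g^2\,d\hat\rho\le\frac2a\int(s+\tau)^2g^2\,d\hat\rho.\tag{31}$$

The risks of two coefficient vectors $v,v'$ differ by at most $\|v-v'\|_C(2+\|v\|_C+\|v'\|_C)$. By (29) and (31), replacing $f$ by $f_\eta$ thus changes the risk on this event by at most

$$K(1+Y)^{1/2}(\hat\rho(J)+\eta Y)^{1/2}.$$

The risk of the filter $f_\eta$ is the double average of $\hat R(z,\zeta)$. The integrals $\int f_\eta\,d\hat\rho$ and $\int(1-sf_\eta)\,d\hat\rho$ are the averages of $-\hat\psi_z/z$ and $\hat\psi_z$. Apply Lemma 3 to these three quantities. For the last two, also integrate (29) against $\hat\rho$ and $\rho$. With (17), (30) and Cauchy–Schwarz, we obtain

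$$\begin{aligned}&\|R-\mathcal R_\eta(\tau)\|_0+\big\|\tau(\|\hat\theta\|^2-\mathcal N(\tau))\big\|_0+\|R_{\rm tr}-\rho([0,\tau])\|_0\\&\qquad\le K\big(\rho(J')+\sqrt\eta+\eta^{-p}\varepsilon\big)^{1/2}.\end{aligned}\tag{32}$$

### D.2 REMOVING THE SMOOTHING

Let $u$ be independent of $(x,y)$ and uniform on the unit sphere of $\mathbb R^N$. Consider $Nn$ samples from the law of

$$(\tilde x,\tilde y)=\sqrt N\,(x\otimes u,\ yu_1).$$

Its feature second-moment matrix is $C\otimes I_N$. Substitution shows that its solutions in Lemma 1 are $Q_z\otimes I_N$, $M_{z,\zeta}\otimes I_N$ and $b_z\otimes e_1$. The weight $w_z$ is unchanged, and the residual is $\sqrt Nu_1r_z$. Hence $\rho$ and $\mathcal R(z,\zeta)$ do not depend on $N$.

Each squared marginal in (1) for the new law has the form $UL^2$. Given $u$, the variable $L$ is an admissible marginal of the old law, and $U=Nu^\top Bu$ with $B\succeq0$ and $\operatorname{Tr}B\le1$. Thus $\mathbb EU\le1$ and $\mathbb EU^2\le3$. The splitting in (14) gives

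$$\tilde h(v^2)\le h(v)+3/(4v).$$

So the new law satisfies (13) with the same $t=t_0^2$. For our fixed original law, $h(v)\to0$ as $v\to\infty$. The new error parameter therefore tends to zero as $N\to\infty$.

Apply (32) to the new law at $\eta$ and at $\eta'\le\eta$, and let $N\to\infty$. This gives

$$\min\big(1,|\mathcal R_\eta(\tau)-\mathcal R_{\eta'}(\tau)|\big)\le K(\rho(J')+\sqrt\eta)^{1/2}.\tag{33}$$

Hence the limit in (8) exists when $\rho(\{\tau\})=0$. In every case, (33) holds with $\mathcal R(\tau)$ in place of $\mathcal R_{\eta'}(\tau)$.

Choose $\eta=\varepsilon^{1/(p+1)}$; if this exceeds $1/4$, the theorem is trivial. Equations (32) and (33) prove (9) with $\delta_0=\eta^{1/4}$ in place of $\delta$. We set $\delta=\delta_0^{1/5}$, which only enlarges the right side. This proves (i).

### D.3 FIXED RANK

We may assume $\delta\le1/4$. For every $s>0$, each of $[(1-\delta)s,s)$ and $(s,(1+\delta)s]$ contains at least $\delta/(4\delta_0)$ disjoint windows $J(\tau,\delta_0)$. We can therefore choose

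$$\tau_-\in[(1-\delta)\tau_{k+\delta n},\tau_{k+\delta n}),\qquad\tau_+\in(\tau_{k-\delta n},(1+\delta)\tau_{k-\delta n}]$$

whose windows have $(\rho+\mu)$-mass at most $8\delta^4$. If $k\le\delta n$, take $\tau_+=\infty$.

Part (i), with $\delta_0$ and $a/2$, bounds the error in $R_{\rm tr}$ at $\tau_\pm$ by $K\delta^2$. At $\tau_+=\infty$, apply (16) to $Y$ instead. Thus

$$\|\hat\rho((\tau_-,\tau_+])\|_0\le\rho(J_k)+K\delta^2.\tag{34}$$

Now replace $y$ by an independent random sign. This does not increase $h$ on $[1,\infty)$, and it turns $\rho$ into $\mu$. For this response, $R_{\rm tr}\in[0,1]$ and $\mathbb E[R_{\rm tr}\mid X]=1-\hat k(\tau)/n$. Hence

$$\mathbb E\big|\hat k(\tau_\pm)/n-\mu((\tau_\pm,\infty))\big|\le K\delta^2.$$

By Markov's inequality, $\hat k(\tau_+)\le k\le\hat k(\tau_-)$ with probability at least $1-K\delta$. On this event, the rank-$k$ and threshold-$\tau_k$ models for the original response differ only in components with eigenvalues in $(\tau_-,\tau_+]$.

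Their squared parameter norms differ by at most $\hat\rho((\tau_-,\tau_+])/\tau_-$. Rescale so that $\tau_-=a/2$. As in (31), on $\{\Theta\ge1/2\}$ their risks differ by at most $K[(1+Y)\hat\rho((\tau_-,\tau_+])]^{1/2}$. Combine (17), (34) and Cauchy–Schwarz with part (i) at $\tau_k$, whose window lies in $J_k$. This proves (10). □

## E PROOF OF THEOREM 2

Let $\operatorname{Im}z>0$ and $\gamma=m/n$. Put $q=x^\top Q_zx/n$, $\phi=-\operatorname{Im}w_z\ge0$ and $H=\mathbb E[\phi xx^\top]$. With $\vartheta=\arg(1+q)$,

$$\phi\operatorname{Im}q=\sin^2\vartheta,\qquad\phi\operatorname{Re}(1+q)=\sin\vartheta\cos\vartheta.$$

Let $u=\mathbb E\sin^2\vartheta$. Equation (4) gives $\operatorname{Im}Q_z\succeq Q_zHQ_z^*$, so

$$u=\frac{\operatorname{Tr}(H\operatorname{Im}Q_z)}n\ge\frac{\|H^{1/2}Q_zH^{1/2}\|_F^2}n\ge\frac{|\operatorname{Tr}HQ_z|^2}{mn}=\frac{|\mathbb E[\phi q]|^2}\gamma.$$

Since $\operatorname{Im}\mathbb E[\phi q]=u$, we get $|\operatorname{Re}\mathbb E[\phi q]|\le\sqrt{u(\gamma-u)}$. Two applications of Cauchy–Schwarz give

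$$\mathbb E\phi=\mathbb E[\sin\vartheta\cos\vartheta]-\operatorname{Re}\mathbb E[\phi q]\le\sqrt u\sqrt{1-u}+\sqrt{\gamma-u}\sqrt u\le\sqrt\gamma.$$

By (6), $\mathbb E\phi=\int s\operatorname{Im}z\,|s-z|^{-2}\,d\mu(s)$. Stieltjes inversion shows that $s\,d\mu(s)$ has density at most $\sqrt\gamma/\pi$.

For the second claim, we may assume $\delta\le1/2$. If $s>0$ lies in $J_k$, then

$$n\mu\big((\tfrac s{1-\delta},\infty)\big)-\delta n\le k\le n\mu\big([\tfrac s{1+\delta},\infty)\big)+\delta n.$$

By the density bound and $\delta n\ge1$, at most $K_0(1+\sqrt\gamma)\delta n$ integers satisfy this. Hence

$$\sum_k\rho(J_k\setminus\{0\})\le K_0(1+\sqrt\gamma)\delta n.$$

The intervals $J_k$ were defined in Theorem 1(ii) only for ranks with $\tau_{k+\delta n}>0$, and the count refers to these ranks. For them $0\notin J_k$, so Markov's inequality finishes the proof. □

## F PROOFS FOR THE GAUSSIAN CASE

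Rescale by a fixed constant so that $\|C\|\le1$ and (13) holds for both laws. This constant can be chosen so that any given threshold is at most $1$. The change of coordinates in Appendix A now alters norms by bounded factors, so Lemma 2 applies directly.

We use one elementary fact twice. If $Z\ge0$ has bounded mean and $Z-\mathbb EZ\to0$ in probability, then $\mathbb E|Z-\mathbb EZ|=2\mathbb E(\mathbb EZ-Z)_+\to0$.

### F.1 SUFFICIENCY IN THEOREM 3

By (11) and polynomial approximation,

$$\mathbb E|x^\top f(C)x-\operatorname{Tr}Cf(C)|/n\to0,\tag{35}$$

uniformly for $f$ in any compact set of continuous functions on $[0,1]$.

The Brouwer argument of B.1 also gives $Q^0_z\in\mathcal K_z$ with

$$Q^0_z=(w^0_zC-zI)^{-1},\qquad w^0_z=(1+\operatorname{Tr}CQ^0_z/n)^{-1}.$$

Choose the same solution for both laws. For fixed $z$, the functions $(w_z^0s-z)^{-1}$ are uniformly bounded and Lipschitz on $[0,1]$. So (35) and (15) give $\|\Phi(Q^0_z)-Q^0_z\|\to0$. By Lemma 2 and (15),

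$$\|Q_z-Q_z^0\|\to0,\qquad\mathbb E|w_z-w_z^0|\to0,\qquad\|b_z-w_z^0Q_z^0\mathbb E[xy]\|\to0.$$

Put $\varkappa=w_z^0w_\zeta^0\operatorname{Tr}(CQ_z^0CQ_\zeta^0)/n$. Induction using (35) and (15) gives, for each fixed $j$,

$$\mathcal T^j(Q_zCQ_\zeta)=\varkappa^jQ_z^0CQ_\zeta^0+o(1).$$

The series $M=\sum_j\mathcal T^j(Q_zCQ_\zeta)$ converges geometrically, uniformly in $n$. Since $|w_z|\|x\|^2/n$ is bounded, so does its contribution to (7). The $j$th term contributes $\varkappa^{j+1}\mathbb E[r_zr_\zeta]+o(1)$.

Thus $\mathcal R(z,\zeta)$ and $\psi_z$ depend only on second moments, up to $o(1)$. The Gaussian law also satisfies (11). Hence $\mathcal R(z,\zeta)-\mathcal R^G(z,\zeta)$ and $\psi_z-\psi_z^G$ tend to zero, boundedly on $\mathcal D$.

For fixed $\eta$, the argument of D.1 now applies with the Gaussian deterministic quantities. Together with (33), it bounds the upper limit of each of the three errors by $K(\limsup_n\rho^G(J')+\sqrt\eta)^{1/2}$. Letting $\eta\downarrow0$ proves (i).

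### F.2 NECESSITY IN THEOREM 3

For independent standard Gaussian $y$, we have $\rho^G=\mu^G$. By Theorem 2, every $\tau>0$ is regular.

Let $\hat v_j$ be the eigenvectors of $S$. For $A\in\{I,C\}$, put

$$\nu_A=\mathbb E\,\frac1n\sum_j(\hat v_j^\top A\hat v_j)\,\delta_{\hat s_j},\qquad U_A(\tau)=\int_{(\tau,\infty)}\frac{d\nu_A(s)}s.$$

Then $\mathbb E\|\hat\theta\|^2=U_I(\tau)$ and $\mathbb ER=1+U_C(\tau)$. Both random variables are at most $1+Y/\tau$, so they are uniformly integrable. The hypothesis, and Theorem 1 for the Gaussian law, give $U_A(\tau)-U_A^G(\tau)\to0$ for every $\tau$.

The mass and first moment of $\nu_A$ are bounded, so $U_A(\tau)\le K\min(\tau^{-1},\tau^{-2})$. For $\lambda>0$,

$$\int\frac s{s+\lambda}\,d\nu_A(s)=\int_0^\infty\frac{\tau^2+2\lambda\tau}{(\tau+\lambda)^2}\,U_A(\tau)\,d\tau.$$

By dominated convergence, these integrals agree asymptotically for the two laws. The total masses $\operatorname{Tr}A/n$ are equal, so the integrals of $(s+\lambda)^{-1}$ agree as well.

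Let $G=(S+\lambda I)^{-1}$, let $G_1$ omit sample 1, and put $\hat q=x_1^\top G_1x_1/n$. The rank-one identities give

$$\mathbb E\frac{\hat q}{1+\hat q}=\int\frac{s\,d\nu_I}{s+\lambda},\qquad\mathbb E\hat q=\int\frac{d\nu_C}{s+\lambda}+o(1).$$

Therefore the Jensen gap

$$\mathbb E\frac1{1+\hat q}-\frac1{1+\mathbb E\hat q}=\mathbb E\frac{(\hat q-\mathbb E\hat q)^2}{(1+\hat q)(1+\mathbb E\hat q)^2}$$

agrees asymptotically with its Gaussian counterpart.

For Gaussian features, $\operatorname{Var}\hat q\to0$. Indeed, its variance given $G_1$ is at most $2m/(n\lambda)^2$, and one sample changes $\operatorname{Tr}CG_1/n$ by at most $1/(n\lambda)$. So the gap tends to zero for both laws, and $\mathbb E|\hat q-\mathbb E\hat q|\to0$.

Put $w^0=(1+\mathbb E\hat q)^{-1}$. By (15),

$$I-\lambda\mathbb EG=\mathbb E\frac{x_1x_1^\top G_1}{1+\hat q}=w^0C\,\mathbb EG_1+o(1).$$

Also $\|\mathbb EG-\mathbb EG_1\|\le1/(n\lambda^2)$. Hence $\mathbb EG_1=(w^0C+\lambda I)^{-1}+o(1)$. Conditioning $\hat q$ on $x_1$ shows that (35) holds for $f(s)=(s+\kappa_n)^{-1}$, where $\kappa_n=\lambda/w^0\in[\lambda,\lambda+m/n]$.

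Every subsequence has a further subsequence along which $\kappa_n$ converges for each positive integer $\lambda$. Along it, the continuous functions satisfying (35) form a closed linear space. This space contains $(s+\kappa)^{-1}$ for an unbounded set of $\kappa$. The identities

$$s^j=\lim_{\kappa\to\infty}\frac{\kappa s^j}{s+\kappa},\qquad\frac{s^{j+1}}{s+\kappa}=s^j-\frac{\kappa s^j}{s+\kappa}$$

show by induction that it contains every power of $s$. This proves (11). □

### F.3 ISOTROPIC FEATURES

For $C=I$, condition (11) says exactly that $\|x\|^2/m\to1$ in probability.

For the Gaussian law, we use rotation invariance as in Anonymous. On $(0,\infty)$ it gives

$$\mathbb E\hat\rho=\mathbb E\sum_j\Big(\frac{\sigma^2}n+\frac{\|\beta\|^2\hat s_j}m\Big)\delta_{\hat s_j}.$$

At threshold $\tau$, it also gives

$$\mathbb ER=\sigma^2+\|\beta\|^2\Big(1-\frac{\mathbb E\hat k(\tau)}m\Big)+\sigma^2U_I^G(\tau),\qquad\mathbb E\|\hat\theta\|^2=\|\beta\|^2\frac{\mathbb E\hat k(\tau)}m+\sigma^2U_I^G(\tau).$$

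By the Marčenko–Pastur theorem, the empirical eigenvalue law converges to $F_\gamma$, which has no positive atoms. Lemma 3 gives $\rho^G(J)\le2\mathbb E\int P\,d\hat\rho+o(1)$, so every $\tau>0$ is regular. By Theorem 1 and uniform integrability, $\mathcal R^G$, $\mathcal N^G$ and $\rho^G([0,\tau])$ differ from the corresponding Gaussian expectations by $o(1)$.

Theorem 3(i) now proves (12) for the threshold model, with $\bar s=\tau$ and $\alpha=F_\gamma((\tau,\infty))$.

For the rank model, fix $0<\tau_-<\bar s<\tau_+$, taking $\tau_+=\infty$ if $\alpha=0$. As in D.3, the training-error limit for random signs shows that $\hat k(\tau_+)\le k\le\hat k(\tau_-)$ with probability tending to one. For the original response it gives

$$\hat\rho((\tau_-,\tau_+])=\int_{\tau_-}^{\tau_+}(\sigma^2\gamma+\|\beta\|^2s)\,dF_\gamma(s)+o_P(1).$$

Compare the rank-$k$ model with the threshold-$\tau_-$ model as in D.3. Letting the finite endpoints tend to $\bar s$ proves (12).

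For the converse, take independent standard Gaussian $y$. Then $\|\hat\theta\|^2=n^{-1}\sum_{j\le k}\xi_j^2/\hat s_j$, where the $\xi_j$ are independent standard Gaussians and zero eigenvalues are omitted. By hypothesis, at $k=\lfloor\alpha m\rfloor$ this converges to $\gamma\int_0^\alpha du/\bar s(u)$.

The limit is strictly increasing, so $\hat s_{\lfloor\alpha m\rfloor}>0$ with probability tending to one. Take increments on both sides of $\alpha$. Monotonicity of the $\hat s_j$ and the law of large numbers give $\hat s_{\lfloor\alpha m\rfloor}\to\bar s(\alpha)$ for $0<\alpha<\min(1,1/\gamma)$.

Since $\operatorname{rank}S\le\min(m,n)$, the eigenvalue law converges to $F_\gamma$. The parameter norm therefore has its Gaussian limit at every threshold, and so does $R=1+\|\hat\theta\|^2$. Theorem 3(ii) gives $\|x\|^2/m\to1$. □
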